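# Caterpillars in Superposition: The Optimal Quantum Test-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time computation can be modeled as search in a Markov chain that may be rewound to any state seen so far. Azarmehr, Behnezhad and Ghafari showed that an optimal search can always be taken to grow a caterpillar. We ask what replaces the caterpillar when the generator can be run in superposition.

The classical optimum solves $\mathbb E_{y\sim P(x,\cdot)}[(\mathsf{OPT}(x)-\mathsf{OPT}(y))_+]=1$. We prove that the quantum query complexity of reaching the target is $\Theta(\mathsf Q(x_0))$, where $\mathsf Q$ solves the same equation with a square: $\mathbb E_{y\sim P(x,\cdot)}[(\mathsf Q(x)-\mathsf Q(y))_+^2]=1$. This holds for every finite chain, reversible or not, with absolute constants.

We also show that caterpillars stop being optimal. An algorithm that commits to one state at a time loses a factor of $\Theta(\sqrt{\log \mathsf Q(x_0)})$ in the worst case, whatever quantum search it uses to choose the next state.

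## 1 Introduction

A language model that may return to its earlier partial solutions can solve some problems exponentially faster than one that only samples complete answers. Azarmehr, Behnezhad and Ghafari [1] study this effect through Markov chains with rewinding [2]. States are partial solutions, a step samples a successor of any observed state, and the aim is to reach a target $z$.

Let $\mathsf{OPT}(x)$ be the least expected number of steps from $x$. Their algorithm, Caterpillar of Thoughts (CaT), resamples from its current state until $\mathsf{OPT}$ decreases, and then moves forward for good. They prove that CaT is optimal. Their recursion for its cost can be rearranged as

$$\sum_y P(x,y)\,\big(\mathsf{OPT}(x)-\mathsf{OPT}(y)\big)_+=1. \tag{1}$$

Each move of CaT is a rejection-sampling loop, which Grover search speeds up quadratically. A quantum algorithm has other options too. It can choose a different route, amplify several moves together, or keep the whole search tree in superposition. This raises the question: *for a given chain, how many generations does the best quantum algorithm need, and is it still a caterpillar?*

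### 1.1 Our Contributions

**A Quantum Model of Test-Time Computation:** We view the generator as a function that maps a thought and a random seed to the next thought, and allow it to be queried in superposition. A thought is a state together with a random name. The name stands for text that cannot be known without generating it. The algorithm must output a run of the generator that ends at $z$. With classical queries, this task has complexity $\Theta(\mathsf{OPT}(x_0))$ (Lemma 2.3), so the model extends that of [1].

**The Optimal Algorithm:** Define the *quantum index* by $\mathsf Q(z)=0$ and

$$\sum_y P(x,y)\,\big(\mathsf Q(x)-\mathsf Q(y)\big)_+^2=1, \tag{2}$$

and write $q=\mathsf Q(x_0)$. Our algorithm is a quantum walk on the tree of partial runs, rooted at the empty run $\tau_0$. We weight this tree so that, as an electrical network, it has voltage $\mathsf Q$ up to a shift. The walk alternates two reflections $R_0,R_1$, defined in Section 3.1. Vertices that hold a successful run are marked.

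> **Algorithm 1: The Index Walk**
>
> **Input:** A Markov chain, an initial state $x_0$, and a target state $z$
>
> Set $K\gets\lceil 16q\rceil$ and repeat 30 times:
> 1. Draw $t$ uniformly from $\{0,\dots,K-1\}$.
> 2. Prepare $(R_1R_0)^t|\tau_0\rangle$ and measure it.
> 3. If the outcome is marked, return it.

**Theorem 1.1.** *For every finite Markov chain:*

*(a) Algorithm 1 makes at most $2000q$ queries and succeeds with probability at least $2/3$.*

*(b) Every quantum algorithm with $T$ queries succeeds with probability at most $(3T+1)^2/q^2$.*

*Hence the quantum query complexity of reaching the target is $\Theta(q)$.*

We show that $\mathsf Q\le\mathsf{OPT}\le \mathsf Q^2$, so no chain admits more than a quadratic speedup. Earlier quantum tree-search algorithms have upper bounds in terms of the size, depth or resistance of a given tree. The closest earlier lower bounds concern chains that form a single path. Theorem 1.1 gives matching bounds for each individual chain. Appendix A discusses this work and the techniques we borrow from it.

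**The Price of a Caterpillar:** A *measured caterpillar* keeps a classical central path. It may use any quantum procedure to select a child of the path's endpoint.

**Theorem 1.2.** *On every chain, some measured caterpillar succeeds with probability at least $2/3$ using $O(q\sqrt{\log (2q)})$ queries. There are chains with arbitrarily large $q$ on which every measured caterpillar needs $\Omega(q\sqrt{\log q})$ queries.*

**Massive Markov Chains:** Algorithm 1 does not need the full transition matrix. At each state it meets, it uses only the index and the expected one-step decrease $m(x)$ defined below. CaT needs no analogue of $m$, and we do not know whether it can be dropped at constant cost. All our bounds count calls to the generator. They do not address the memory needed to run a language model coherently, which is studied in [3].

## 2 Preliminaries

**The Formal Model:** Fix a finite chain $M=(\Omega,P)$ and a target $z$. A state is *live* if $z$ can be reached from it. The initial state $x_0\ne z$ is live.

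**Definition 2.1 (Quantum Index).** The index $\mathsf Q:\Omega\to[0,\infty]$ vanishes at $z$, is finite exactly on the live states, and satisfies (2) at every live $x\neq z$.

Theorem 3.6 shows that $\mathsf Q$ exists and is unique. For live $x\ne z$, put

$$d(x,y)=(\mathsf Q(x)-\mathsf Q(y))_+,\qquad m(x)=\sum_yP(x,y)\,d(x,y).$$

Since $d(x,y)\le \mathsf Q(x)$, equation (2) gives $\mathsf Q(x)\ge1$ and $m(x)\ge1/\mathsf Q(x)$.

**Definition 2.2 (Quantum Rewinding Algorithms).** A *thought* is a pair $v=(x,a)\in\Omega\times[N]$ with state $x$ and name $a$. An *input* is a pair $i=(v,r)$ with a seed $r\in[N]$. The *generator* $f$ assigns independent random thoughts to the inputs. For $i=((x,a),r)$, the value $f(i)$ has distribution

$$\mu_i(y,b)=P(x,y)/N.$$

A query applies $|i,w\rangle\mapsto|i,w\oplus f(i)\rangle$, where thoughts are encoded as bit strings. There is also a null input, on which a query does nothing.

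A *transcript* is a sequence $(v_0,r_1,v_1,\dots,r_\ell,v_\ell)$ with $v_0=(x_0,1)$ and $v_j=f(v_{j-1},r_j)$. An algorithm knows $M$, and *succeeds* if it outputs a transcript whose last state is $z$.

The query complexity is the least worst-case number of queries that gives success probability $2/3$, over $f$ and the algorithm's randomness. Throughout, $N$ is any integer with

$$N\ge C_0\,q^6\ln(N|\Omega|), \tag{3}$$

where $C_0$ is a large absolute constant. Names and seeds of $O(\log (2q)+\log\log(4|\Omega|))$ bits therefore suffice.

**Lemma 2.3.** *With classical queries, the query complexity is $\Theta(\mathsf{OPT}(x_0))$.*

This lemma and the other routine statements are proved in Appendix B.

## 3 Fully Coherent Search

### 3.1 Optimal Algorithm

We first define the walk and then prove Theorem 1.1(a).

Fix $f$. Call a transcript *descending* if $\mathsf Q$ strictly decreases along it. We grow a finite tree $\mathcal T$ from the root $\tau_0=(v_0)$. It has four kinds of vertices.

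- An *inner* vertex is a descending transcript $\tau$ whose last thought $v$ is not in state $z$. It has $N$ children $\tau r=(\tau,r,f(v,r))$.
- A *winning* vertex is a descending transcript $\tau$ ending in state $z$. Its only child is a flagged copy $\tau^*$.
- A *marked* vertex is such a copy. It is a leaf.
- A *rejected* vertex is a child $\tau r$ that is not descending. It is a leaf.

Set $d(\tau)=q$ at the root and at marked vertices. Elsewhere set $d(\tau)=d(x,y)$, where $x,y$ are the last two states of $\tau$. Thus $d(\tau)=0$ exactly at rejected vertices.

The vertices form an orthonormal basis of the walk's space. For each unmarked $\tau$ with last state $x$, let $|s_\tau\rangle$ be the normalization of

$$
\begin{cases}
\sqrt{\dfrac{d(\tau)}{N\,m(x)}}\ \displaystyle\sum_r|\tau r\rangle-|\tau\rangle&\text{if $\tau$ is inner},\\[3mm]
\sqrt{d(\tau)/q}\ |\tau^*\rangle-|\tau\rangle&\text{if $\tau$ is winning},\\[1mm]
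-|\tau\rangle&\text{if $\tau$ is rejected}.
\end{cases}\tag{4}
$$

Vectors whose vertices have the same depth parity have disjoint supports. For $j\in\{0,1\}$, define

$$R_j=I-2\sum_{\substack{\tau\text{ unmarked}\\ \operatorname{depth}(\tau)\equiv j\ (\mathrm{mod}\ 2)}}|s_\tau\rangle\langle s_\tau|.$$

**Lemma 3.1.** *Each of $R_0,R_1$ can be applied with two queries.*

The children of a thought follow $P$ only approximately. For $v=(x,a)$, let $y_r$ be the state of $f(v,r)$, and put $\widehat m(v)=\frac1N\sum_r d(x,y_r)$. Call $f$ *typical* if every $v=(x,a)$ with $0<\mathsf Q(x)\le q$ satisfies

$$\Big|\frac{\widehat m(v)}{m(x)}-1\Big|\le\frac{10^{-4}}q,\qquad \frac1N\sum_r d(x,y_r)^2\ge\frac12. \tag{5}$$

Let $\widehat R_j$ be $R_j$ with $\widehat m(v)$ in place of $m(x)$. Write $U=R_1R_0$ and $\widehat U=\widehat R_1\widehat R_0$.

**Lemma 3.2.** *The generator is typical with probability at least $0.99$. If it is typical, then $\|U^t-\widehat U^t\|\le0.01$ for all $t\le K$.*

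*Proof of Theorem 1.1(a).* The algorithm makes at most $30\cdot4\cdot16q\le2000q$ queries. Fix a typical $f$.

**Weights and flow.** Give the root weight $w(\tau_0)=1/q$. For an inner vertex with last thought $v$, and for a winning vertex, respectively, set

$$w(\tau r)=\frac{w(\tau)d(\tau)}{N\,\widehat m(v)},\qquad w(\tau^*)=\frac{w(\tau)d(\tau)}q.$$

Let $\theta(\tau)=w(\tau)d(\tau)$. Then $\theta(\tau_0)=1$, and the values of $\theta$ on the children of any unmarked $\tau$ sum to $\theta(\tau)$. So $\theta(\tau)$ is the probability that a certain random path from the root to a marked vertex visits $\tau$. In particular, $\theta$ sums to $1$ over the marked vertices.

Let $\mathcal T'$ be the set of unmarked vertices other than the root. Along each such path, the values of $d$ on $\mathcal T'$ telescope to $q$. Therefore

$$q=\sum_{\tau\in\mathcal T'}\theta(\tau)d(\tau)=\sum_{\tau\in\mathcal T'}w(\tau)d(\tau)^2\ge\frac12\sum_{\tau\in\mathcal T'}w(\tau).$$

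The inequality uses (5) and the fact that siblings have equal weight. The root has weight $1/q$, and so do the marked vertices in total. Hence

$$\sum_{\tau\in\mathcal T}w(\tau)\le 2q+2/q\le4q. \tag{6}$$

**A fixed vector.** For unmarked $\tau$, put

$$|g_\tau\rangle=\sum_{\tau'\text{ child of }\tau}\sqrt{w(\tau')}\,|\tau'\rangle-\sqrt{w(\tau)}\,|\tau\rangle.$$

This is $\sqrt{w(\tau)}$ times the vector in (4), with $\widehat m$ in place of $m$. Also put

$$|\theta\rangle=\sum_{\tau\in\mathcal T}\sqrt{w(\tau)}\,d(\tau)\,|\tau\rangle.$$

Flow conservation says that $\langle g_\tau|\theta\rangle=0$, so both $\widehat R_0$ and $\widehat R_1$ fix $|\theta\rangle$. If $\Pi$ projects onto the marked vertices, then

$$\|\Pi|\theta\rangle\|^2=\sum_{\tau\text{ marked}}\theta(\tau)d(\tau)=q. \tag{7}$$

**Decomposing the initial vector.** Let $\varphi(\tau)$ be $3q$ minus the sum of $d$ on the path from $\tau_0$ to $\tau$, including both ends. Then $0\le\varphi\le2q$, with value $2q$ at the root and $0$ at marked vertices. Let $A$ and $B$ be the sums of $\varphi(\tau)|g_\tau\rangle$ over unmarked vertices of even and odd depth, respectively.

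If $\tau'$ has parent $\tau$, its coefficient in $A+B$ is $\sqrt{w(\tau')}(\varphi(\tau)-\varphi(\tau'))=\sqrt{w(\tau')}\,d(\tau')$. The coefficient of the root is $-2\sqrt q$. Thus

$$A+B=|\theta\rangle-3\sqrt q\,|\tau_0\rangle. \tag{8}$$

The reflection $\widehat R_1$ fixes the right side of (8) and negates $B$. It follows that $\widehat R_1A=A+2B$. Since $\widehat R_0A=-A$, we get $(I-\widehat U)A=2(A+B)$. Substituting into (8) and averaging over powers of $\widehat U$ gives

$$\frac1K\sum_{t=0}^{K-1}\widehat U^t|\tau_0\rangle=\frac{|\theta\rangle}{3\sqrt q}-\frac{A-\widehat U^KA}{6K\sqrt q}.$$

The terms of $A$ have disjoint supports, so (6) gives $\|A\|^2\le(2q)^2\cdot4q$. The last fraction therefore has norm at most $4q/(3K)\le1/12$. By convexity, (7) and Lemma 3.2,

$$\frac1K\sum_{t=0}^{K-1}\|\Pi U^t|\tau_0\rangle\|^2\ge\Big(\frac13-\frac1{12}-\frac1{100}\Big)^2>\frac1{18}.$$

This is the success probability of one repetition. The overall failure probability is at most $0.01+(17/18)^{30}<1/3$. ∎

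### 3.2 A Matching Lower Bound

Classically, equation (1) limits how fast the best observed value of $\mathsf{OPT}$ can fall. A quantum algorithm has no definite set of observed states. Zhandry's recording technique [4] supplies a superposition of such sets, and we show that (2) limits progress in it. We use the technique in its form for product distributions [5].

Give each input $i$ a register spanned by the thoughts and an extra symbol $\bot$. A basis vector $D$ of these registers is a *database*, and its *entries* are its values other than $\bot$. Put

$$|\mu_i\rangle=\sum_u\sqrt{\mu_i(u)}\,|u\rangle,\qquad |e_i\rangle=|\bot\rangle-|\mu_i\rangle,\qquad S_i=I-|e_i\rangle\langle e_i|.$$

The reflection $S_i$ exchanges $|\bot\rangle$ and $|\mu_i\rangle$. Let $S=\bigotimes_iS_i$.

Defer the algorithm's measurements. Running it with a random $f$ is equivalent to initializing the new registers to $\bigotimes_i|\mu_i\rangle$ and answering queries from them. On input $i$, the query is then an operator $V_i$ that XORs register $i$ into the answer register, and does nothing on $\bot$.

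Let $\psi_t$ be $S$ applied to the joint state after $t$ queries. The database in $\psi_0$ is empty, and a query on input $i$ acts as $S_iV_iS_i$. This changes only one database register, so $\psi_t$ is supported on databases with at most $t$ entries.

We identify a real function of the database with the corresponding diagonal operator.

**Lemma 3.3.** *Let $X$ be a real function that vanishes on the empty database. Suppose that*

$$\mathbb E_{u\sim\mu_i}\big[(X(D\cup\{i\mapsto u\})-X(D))^2\big]\le\sigma^2$$

*whenever $D$ has at most $T$ entries and $D_i=\bot$. If the $t$-th query is non-null with probability at most $\rho_t$, then*

$$\|X\psi_T\|\le2\sqrt2\,\sigma\sum_{t=1}^T\sqrt{\rho_t}.$$

*Proof.* Let $\Delta$ be a real diagonal operator on register $i$ with $\Delta(\bot)=0$. Then $[\Delta,S_i]=|e_i\rangle\langle\Delta e_i|-|\Delta e_i\rangle\langle e_i|$.

For real vectors $a,b$, the operator $|a\rangle\langle b|-|b\rangle\langle a|$ has norm at most $\|a\|\|b\|$. Indeed, removing from $b$ its component along $a$ leaves the operator unchanged, and equality holds for orthogonal vectors. Hence

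$$\|[\Delta,S_i]\|\le\sqrt{2\,\mathbb E_{u\sim\mu_i}[\Delta(u)^2]}. \tag{9}$$

Split the space into orthogonal blocks by fixing the queried input $i$ and all database registers other than $i$. Both $X$ and the query preserve each block. On a block, $X$ is a constant plus an operator $\Delta$ as above, and it commutes with $V_i$. On blocks with at most $T$ fixed entries, (9) gives

$$\|[X,S_iV_iS_i]\|\le2\|[\Delta,S_i]\|\le2\sqrt2\,\sigma.$$

The commutator vanishes on the null input. So the $t$-th query raises $\|X\psi\|$ by at most $2\sqrt2\,\sigma\sqrt{\rho_t}$. The algorithm's other operations commute with $X$, and $X\psi_0=0$. ∎

Read an entry $(v,r)\mapsto u$ as a directed edge from $v$ to $u$. We measure progress by

$$X(D)=q-\min\{\mathsf Q(x):\ (x,a)\text{ is reachable from }v_0\text{ in }D\}\in[0,q]. \tag{10}$$

**Lemma 3.4.** *The function (10) satisfies the hypothesis of Lemma 3.3 with $\sigma^2=1+q^2T/N$.*

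*Proof.* Let $i=((x,a),r)$. The increment is almost surely zero if $(x,a)$ is unreachable in $D$, if $x=z$, or if $x$ is not live. Assume that none of these holds.

At most $T$ thoughts have an outgoing edge in $D$. The new value $u$ is one of them with probability at most $T/N$, and the increment then lies in $[0,q]$.

Otherwise, $u=(y,b)$ is the only thought that can become reachable. The minimum in (10) was already at most $\mathsf Q(x)$, so the increment lies in $[0,d(x,y)]$. By (2), this case contributes at most $1$ to the second moment. ∎

*Proof of Theorem 1.1(b).* We may assume $T\le q$. Then (3) gives $\sigma^2\le9/8$, and the two lemmas yield

$$\|X\psi_T\|\le3T. \tag{11}$$

It remains to relate success to the database. We may assume that every output $\omega$ is a sequence from $v_0$ to state $z$. After erasing loops, it repeats no thought. If it has $\ell$ edges, let $\Pi_\omega$ project onto the databases that contain its first $\min(\ell,T+1)$ edges. Put $\Pi=\sum_\omega|\omega\rangle\langle\omega|\otimes\Pi_\omega$. The success probability is at most $\|\Pi S\psi_T\|^2$, and

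$$\|\Pi S\psi_T\|\le\|\Pi\psi_T\|+\|\Pi S(I-\Pi)\|.$$

The databases in $\psi_T$ have at most $T$ entries. Those surviving $\Pi$ must therefore contain the whole output path, and so have $X=q$. By (11), the first term is at most $3T/q$.

For the second term, fix $\omega$ and let $i_j\mapsto u_j$ be its checked edges. Their inputs are distinct, and $\Pi_\omega$ has rank one on their registers. Since $\langle u|S_i|u\rangle=1-\mu_i(u)\ge1-1/N$,

$$\|\Pi_\omega S(I-\Pi_\omega)\|^2=1-\prod_j\big(1-\mu_{i_j}(u_j)\big)^2\le\frac{2(T+1)}N\le\frac1{q^2}.$$

This proves (b). Finally, an algorithm with no queries succeeds with probability at most $1/N$. Success probability $2/3$ thus requires $4T\ge3T+1\ge q\sqrt{2/3}$, so $T\ge q/5$. ∎

### 3.3 Computing $\mathsf Q(x)$

Equations (1) and (2) obey a standard comparison principle.

**Lemma 3.5.** *Let $\gamma\in\{1,2\}$. Let $h,h':\Omega\to[0,\infty]$ vanish at $z$ and be finite exactly on live states. Suppose that every live $x\ne z$ satisfies*

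$$\sum_yP(x,y)(h(x)-h(y))_+^\gamma\le1\le\sum_yP(x,y)(h'(x)-h'(y))_+^\gamma.$$

*Then $h\le h'$.*

The Dijkstra-like procedure of [1] carries over, with a quadratic update.

> **Algorithm 2: Computing the quantum index**
>
> **Input:** A Markov chain and a target state $z$
>
> Set $Z\gets\{z\}$ and $\mathsf Q(z)\gets0$. While some $x\notin Z$ has $P(x,Z)>0$:
> 1. For each such $x$, solve $\sum_{y\in Z}P(x,y)(t_x-\mathsf Q(y))_+^2=1$ for $t_x$.
> 2. Choose $x$ with the least $t_x$, set $\mathsf Q(x)\gets t_x$, and add $x$ to $Z$.
>
> Give all remaining states the value $\infty$.

**Theorem 3.6.** *The quantum index exists, is unique, and is computed by Algorithm 2.*

### 3.4 The Size of the Speedup

**Corollary 3.7.** *Every chain satisfies $\mathsf Q\le\mathsf{OPT}\le\mathsf Q^2$. If $\lambda$ is the expected length of the central path of CaT, then $q\le\sqrt{\lambda\cdot\mathsf{OPT}(x_0)}$.*

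Take the running example of [1], a path of $n$ moves, each of which succeeds with probability $p$ and otherwise leads to a dummy state. Here $\mathsf{OPT}(x_0)=n/p$ and $q=n/\sqrt p$. The cases $p=1$ and $n=1$ show that both inequalities in the first claim are tight.

In general, $\mathsf{OPT}$ is the wrong guide for a quantum search. Let $x_0$ move to $a$ or $b$ with equal probability. From $a$, a deterministic path of length $n$ leads to $z$. From $b$, the chain moves to $z$ with probability $1/(4n)$, and otherwise to a dummy state.

Then $\mathsf{OPT}(x_0)=n+2<\mathsf{OPT}(b)$, so CaT always discards $b$. A transcript through $a$ costs $\Omega(n)$ quantum queries, by Theorem 1.1(b) with $b$ made absorbing. However, $\mathsf Q(b)=2\sqrt n$, and so $q\le2\sqrt n+\sqrt2$. Any quantum algorithm that follows CaT's route is thus quadratically slower than the optimum.

## 4 Measured Caterpillars

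We now ask how well one can do while committing to a single path.

**Definition 4.1 (Measured Caterpillars).** A measured caterpillar holds a classical transcript, initially $(v_0)$, and extends it in phases. In a phase with last thought $v$, it runs any quantum procedure whose non-null queries have the form $(v,\cdot)$. The procedure may measure and choose adaptively when to stop. The phase ends with one classical query $(v,r)$, and $(r,f(v,r))$ is appended. The algorithm may keep quantum memory between phases. When it halts, it outputs the transcript it holds.

### 4.1 A Nearly Optimal Caterpillar

We use the following form of Grover search [6]. If a fraction $p>0$ of the seeds pass a test, a passing seed can be found with $O(1/\sqrt p)$ coherent tests in expectation, without knowing $p$.

*Proof of the upper bound in Theorem 1.2.* Let $L=2+\log_2q\le2q$, and fix $x$ with $0<\mathsf Q(x)\le q$. There are at most $L$ powers of two $\delta\in[1/2,q]$. Summing over them,

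$$d(x,y)^2\le\tfrac14+\sum_\delta4\delta^2\,\mathbf 1[d(x,y)\ge\delta].$$

Take expectations and apply (2). Some such $\delta_x$ must satisfy

$$p_x:=\Pr_{y\sim P(x,\cdot)}[d(x,y)\ge\delta_x]\ge\frac3{16L\delta_x^2}\ge\frac3{32q^3}.$$

By Hoeffding's inequality, a thought in state $x$ has fewer than $Np_x/2$ seeds with drop at least $\delta_x$ with probability $e^{-\Omega(N/q^6)}$. By (3) and a union bound, with probability at least $0.99$ this happens for no thought.

In each phase, use Grover search to find such a seed. This takes $O(\delta_x\sqrt L)$ queries in expectation and lowers $\mathsf Q$ by at least $\delta_x$. The thresholds used sum to at most $q$, so the expected total is $O(q\sqrt L)$. Stopping at ten times this bound gives the claim, by Markov's inequality. ∎

### 4.2 The Necessity of Coherence

The algorithm above aims at one size of drop in each phase. Our hard chain spreads the sum in (2) evenly over many sizes.

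Let $n=4^k$. The states are $0,1,\dots,n$ and an absorbing dummy, with $x_0=n$ and $z=0$. For each $j\in\{1,\dots,k\}$, a state $x\ge1$ jumps to $\max(x-2^j,0)$ with probability $4^{-j}$. The remaining probability goes to the dummy.

**Lemma 4.2.** *In this chain, $n/\sqrt k\le q\le3n/\sqrt k$.*

*Proof.* We compare $\mathsf Q$ with $h(x)=x/\sqrt k$ and $h'(x)=2\min(x,2^k)+(x-2^k)_+/\sqrt k$, using Lemma 3.5 with $\gamma=2$.

For $h$, each of the $k$ jumps contributes at most $1/k$ to the sum. For $h'$ and $x>2^k$, each contributes at least $1/k$. For $h'$ and $1\le x\le2^k$, the jump $j=1$ alone contributes at least $1$. So $h\le\mathsf Q\le h'$, and $h'(n)\le3n/\sqrt k$. ∎

**Lemma 4.3.** *Condition on a phase starting at a given thought $v$ in state $x\ge1$. Let $\nu\ge1$ be its number of queries. Let $J$ be the decrease in the state, with $J=0$ if the phase appends a dummy or is unfinished. Then $\mathbb E[J]\le170\,\mathbb E[\nu]$.*

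*Proof.* The states along the transcript strictly decrease, so no earlier phase queried $v$. The values $f(v,\cdot)$ therefore keep their original distribution and are independent of the algorithm's memory. Put $\rho_t=\Pr[\nu\ge t]$.

Let $G$ be a set of thoughts that a single child of $v$ hits with probability $p$. We claim that, for every $T\ge1$,

$$\Pr[\text{the appended thought is in }G\text{ and }\nu\le T]\le18p\Big(\sum_{t\le T}\sqrt{\rho_t}\Big)^2. \tag{12}$$

To see this, truncate the phase after $T$ queries, pad it with null queries if it stops early, and defer its measurements. Its output register holds the chosen seed if it has finished, and a failure symbol otherwise.

Let $X(D)$ indicate that some entry of $D$ lies in $G$. Lemma 3.3 applies with $\sigma^2=p$. Let $\Pi$ project onto the states in which the output is a seed $r$ and the register of $(v,r)$ lies in $G$. Then $\|\Pi\psi_T\|\le\|X\psi_T\|$, and (9) gives $\|[\Pi,S]\|\le\sqrt{2p}$. Hence

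$$\|\Pi S\psi_T\|\le2\sqrt{2p}\sum_{t\le T}\sqrt{\rho_t}+\sqrt{2p}.$$

Since $\rho_1=1$, this proves (12).

For $0\le j\le k$, let $G_j$ consist of the thoughts whose state is a number below $x-2^{j-1}$. A child lies in $G_j$ with probability at most $\frac43 4^{-j}$. Also, $J$ is at most the sum of $2^j$ over those $j$ for which $G_j$ contains the appended thought. Applying (12) to each $G_j$ with $T=2^j$ gives

$$\mathbb E[J]\le\sum_j2^j\Pr[\nu>2^j]+24\sum_j2^{-j}\Big(\sum_{t\le2^j}\sqrt{\rho_t}\Big)^2.$$

The first sum is at most $2\,\mathbb E[\nu]$. For the second we prove a form of Hardy's inequality. By Cauchy–Schwarz and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$,

$$\sum_j2^{-j}\Big(\sum_{t\le2^j}\sqrt{\rho_t}\Big)^2\le2\sum_t\sqrt t\,\rho_t\sum_{j:\,2^j\ge t}2^{-j/2}\le\frac{2}{1-2^{-1/2}}\sum_t\rho_t\le7\,\mathbb E[\nu].$$

The total is at most $(2+24\cdot7)\,\mathbb E[\nu]$. ∎

*Proof of the lower bound in Theorem 1.2.* In a successful run, the decreases $J$ sum to $n$. Summing Lemma 4.3 over the thoughts at which phases start shows that a measured caterpillar with $T$ queries succeeds with probability at most $170T/n$. It therefore needs $\Omega(n)$ queries. Lemma 4.2 gives $n=\Theta(q\sqrt{\log q})$ as $k\to\infty$. ∎

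## References

1. A. Azarmehr, S. Behnezhad, A. Ghafari. Caterpillar of Thoughts: The optimal test-time algorithm for large language models. arXiv:2603.22784.
2. A. Azarmehr, S. Behnezhad, A. Ghafari, M. Sudan. Markov chains with rewinding. arXiv:2602.16028.
3. Z. Zhang, V. Bernales, A. Aspuru-Guzik. Thinking needs forgetting: A quantum language model cannot afford to. arXiv:2612.03170.
4. M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
5. Y. Hamoudi, F. Magniez. Quantum time-space tradeoff for finding multiple collision pairs. TQC 2021.
6. M. Boyer, G. Brassard, P. Høyer, A. Tapp. Tight bounds on quantum searching. Fortschritte der Physik, 1998.
7. A. Belovs. Quantum walks and electric networks. arXiv:1302.3143.
8. A. Montanaro. Quantum walk speedup of backtracking algorithms. arXiv:1509.02374.
9. M. Jarret, K. Wan. Improved quantum backtracking algorithms using effective resistance estimates. arXiv:1711.05295.
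10. J. Vihrovs. Quantum search on computation trees. arXiv:2505.22405.
11. A. Ambainis, M. Kokainis. Quantum algorithm for tree size estimation, with applications to backtracking and 2-player games. arXiv:1704.06774.
12. S. Chakrabarti, P. Minssen, R. Yalovetzky, M. Pistoia. Universal quantum speedup for branch-and-bound, branch-and-cut, and tree-search algorithms. arXiv:2210.03210.
13. S. Piddock. Quantum walk search algorithms and effective resistance. arXiv:1912.04196.
14. T. Lee, R. Mittal, B. Reichardt, R. Špalek, M. Szegedy. Quantum query complexity of state conversion. FOCS 2011.
15. A. Belovs, S. Jeffery, D. Yolcu. Taming quantum time complexity. Quantum, 2024.
16. S. Apers, J. Roland, Y. Zhang. Elfs, transducers and quantum walks. arXiv:2605.30013.
17. A. Cojocaru, J. Garay, A. Kiayias, F. Song, P. Wallden. Post-quantum blockchain proofs of work. arXiv:2012.15254.
18. K.-M. Chung, S. Fehr, Y.-H. Huang, T.-N. Liao. On the compressed-oracle technique, and post-quantum security of proofs of sequential work. EUROCRYPT 2021.
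19. A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, D. Spielman. Exponential algorithmic speedup by a quantum walk. STOC 2003.
20. A. Ambainis, M. Kokainis, J. Vihrovs. Improved algorithm and lower bound for variable time quantum search. TQC 2023.
21. J. Calder, M. Ettehad. Hamilton–Jacobi equations on graphs with applications to semi-supervised learning and data depth. JMLR, 2022.
22. X. Cai, X.-H. Deng, K. Chen. Do quantum AIs dream in paths? Path-integral slow thinking through Grover interference. arXiv:2609.05842.
23. Classical checkpoints in quantum reasoning: Tight bounds on restart cost and reliability. arXiv:2612.07470.

## Appendix A: Comparison to Related Work

**Quantum tree search.** Algorithm 1 belongs to Belovs's electrical-network framework [7], which Montanaro [8] applied to backtracking. Jarret and Wan [9] find marked vertices at a cost governed by tree size and effective resistance, up to logarithmic factors. Vihrovs [10] treats trees with variable transition costs.

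Ambainis and Kokainis [11] and Chakrabarti et al. [12] accelerate a given classical search. The latter use $\widetilde O(H\sqrt T)$ queries when a heuristic search explores $T$ vertices of a tree of depth $H$. In our model, Corollary 3.7 gives $O(\sqrt{\lambda\,\mathsf{OPT}})$, with expected depth and no logarithms. The second example in Section 3.4 shows that even this bound can be quadratically larger than the true complexity.

Attaching an extra edge to each solution is a known device for finding marked vertices [13]. Our telescoping identity is a version of the effective spectral gap lemma [14], and is close to the analysis of transducers [15, 16]. The new ingredient in the algorithm is the choice of weights from (2).

**Lower bounds.** Cojocaru et al. [17] bound the probability of producing a chain of proofs of work. This corresponds to the path example of Section 3.4, for which their bound decays exponentially and is sharper than ours. Chung et al. [18] treat hash chains, which correspond to deterministic paths. Both use the recording technique, and the case analysis in Lemma 3.4 follows the hash-chain argument. Random names go back to the welded-tree problem [19].

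To handle arbitrary chains, we track a real-valued observable and bound its commutator with a query, in the spirit of the adversary method. This produces exactly the second moment in (2).

**Other connections.** A $\sqrt{\log}$ gap also appears in variable-time search, between known and unknown running times [20]. In Theorem 1.2 the chain is fully known, and the gap comes from committing to a path. Equations (1) and (2) are graph $p$-eikonal equations with $p=1$ and $p=2$. Comparison principles and fast-marching solvers for them are known [21], and we include proofs for completeness. Recent work on quantum reasoning amplifies reasoning paths with Grover search [22] and studies classical checkpoints between quantum rounds [23]. We know of no earlier characterization of the quantum cost of reaching a target in an arbitrary chain with rewinding.

## Appendix B: Omitted Proofs

*Proof of Lemma 2.3.* Write $o=\mathsf{OPT}(x_0)$. Corollary 3.7 gives $o\le q^2$, so (3) gives $N\ge3o^2$.

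Run CaT for $\lfloor3o\rfloor$ steps, with a new seed in each step. The answers have the law of the rewinding model. By Markov's inequality, the run succeeds with probability at least $2/3$.

Conversely, take a classical algorithm with $T\le o$ queries. Define $X$ by (10) on the queried entries, with $\mathsf{OPT}$ and $o$ in place of $\mathsf Q$ and $q$. The case analysis of Lemma 3.4, together with (1), shows that a query raises $X$ by at most $1+oT/N\le2$ in expectation. So the queried entries contain a path to $z$ with probability at most $2T/o$. An output that uses an unqueried entry is valid with probability at most $1/N$. Thus $T=\Omega(o)$. ∎

*Proof of Lemma 3.1.* Store a vertex as a padded transcript, its length, and a flag for being marked.

To apply $R_j$, consider the unmarked non-root vertices whose depth is not congruent to $j$. For these, query the previous thought with the last seed, and XOR the answer into the last thought. For all other vertices, make a null query. This maps $|\tau r\rangle$ to $|\tau,r,0\rangle$ whenever $\tau$ is inner with depth congruent to $j$.

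After this map, each vector in (4) of parity $j$ is determined by the sequence $\tau$ alone. Reflect in these vectors for all sequences $\tau$ of that parity that are unmarked vertices for some generator. Their supports are disjoint, so this is a unitary, and it does not depend on $f$. Sequences inconsistent with $f$ contribute vectors orthogonal to the current space, so they have no effect. A second query restores the erased thoughts. ∎

*Proof of Lemma 3.2.* Put $\eta=10^{-4}/q$. For a fixed thought, the drops $d(x,y_r)$ are independent and lie in $[0,q]$. Their mean is $m(x)\ge1/q$ and their second moment is $1$. By Hoeffding's inequality, (5) fails with probability at most

$$2e^{-2N\eta^2/q^4}+e^{-N/(2q^4)}.$$

A union bound over at most $N|\Omega|$ thoughts and (3) prove the first claim.

For an inner vertex,

$$|s_\tau\rangle=\sin\alpha\cdot N^{-1/2}\sum_r|\tau r\rangle-\cos\alpha\,|\tau\rangle,\qquad\tan^2\alpha=d(\tau)/m(x).$$

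The derivative of $\alpha$ with respect to $\ln m(x)$ has absolute value $\frac14\sin2\alpha\le\frac14$. On a typical generator, replacing $m$ by $\widehat m$ changes its logarithm by at most $2\eta$. It thus changes $\alpha$ by at most $\eta/2$, and the reflection in $|s_\tau\rangle$ by at most $\eta$ in norm. Disjointness of supports gives $\|R_j-\widehat R_j\|\le\eta$. Hence $\|U^t-\widehat U^t\|\le2K\eta\le0.01$. ∎

*Proof of Lemma 3.5.* Fix $c>1$. Suppose that $h-ch'$ has a positive maximum over the live states, attained at $x$. Then $x\ne z$, and $h(x)-h(y)\ge c\,(h'(x)-h'(y))$ for every live $y$. The other states contribute nothing to either sum. Taking positive parts, raising to the power $\gamma$ and averaging gives $1\ge c^\gamma$, a contradiction. So $h\le ch'$ for all $c>1$. ∎

*Proof of Theorem 3.6.* Put $F_{Z,x}(t)=\sum_{y\in Z}P(x,y)(t-\mathsf Q(y))_+^2$. If $P(x,Z)>0$, this function is continuous, vanishes at $0$, is unbounded, and is strictly increasing where positive. So $t_x$ is well defined.

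Suppose that $x^*$ is added to $Z$ with value $t^*$. For every other $x\notin Z$, minimality of $t^*$ gives

$$F_{Z\cup\{x^*\},x}(t^*)=F_{Z,x}(t^*)\le1.$$

The next value assigned is therefore at least $t^*$. Values are thus assigned in nondecreasing order, and states added after $x^*$ contribute nothing to (2) at $x^*$. So (2) holds at every added state.

The algorithm stops exactly when $Z$ is the set of live states, which proves existence. Uniqueness follows from Lemma 3.5. ∎

*Proof of Corollary 3.7.* Jensen's inequality and (2) give $m(x)\le1$. Comparing with (1) through Lemma 3.5 yields $\mathsf Q\le\mathsf{OPT}$. Next, $(\mathsf Q(x)^2-\mathsf Q(y)^2)_+\ge d(x,y)^2$, so the same lemma yields $\mathsf{OPT}\le\mathsf Q^2$.

Let $p(x)$ be the probability that CaT accepts a sample drawn from $x$. By Cauchy–Schwarz and (2), the expected decrease of $\mathsf Q$ in an accepted move is at most

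$$\frac1{p(x)}\sum_{y\text{ accepted}}P(x,y)\,d(x,y)\le\frac1{\sqrt{p(x)}}.$$

Sum this along the central path $x_0,\dots,x_\ell=z$, which has at most $|\Omega|$ states. A second use of Cauchy–Schwarz gives

$$q\le\mathbb E\sum_{j<\ell}\frac1{\sqrt{p(x_j)}}\le\sqrt{\mathbb E[\ell]\cdot\mathbb E\sum_{j<\ell}\frac1{p(x_j)}}=\sqrt{\lambda\cdot\mathsf{OPT}(x_0)}.\qquad∎$$
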